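\documentclass[aps,11pt,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\Large Unextendibility characterizes authentication\\ and unauthenticated entanglement distillation}
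\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-extendible states yield no entanglement or secret key under one-way communication, but some unextendible states yield none either. We identify tasks for which unextendibility is both necessary and sufficient. Let $m$ honest parties share independent copies of a known finite-dimensional state, and let an adversary who holds the purification control every message they send. First, if the messages may be quantum, the parties can authenticate one another, and generate any amount of secure entanglement, exactly when the state is unextendible on both sides of every cut. Second, the number of copies needed to reach a small error $\ve$ is $\Theta(\log(1/\ve)/u)$ whenever $0<u\le1$. Here $u$ is the least logarithmic unextendible fidelity over the cuts, and the implied constants depend only on $m$. Third, if the messages are classical, the same criterion gives an all-or-nothing law: the rate of distilling GHZ states (ebits, when $m=2$) is either the full authenticated rate or zero. We prove a similar law for the secret key of two parties. Its criterion agrees with unextendibility for distillable states and differs from it for some bound entangled states.
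\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A state $\rho_{AB}$ is two-extendible when the holder of its purification can manufacture a system that looks to Alice exactly like Bob's. Such a state gives no entanglement or secret key if Alice alone may speak \cite{MCL06,MRDL09}. Wang, Wang, and Wilde \cite{WWW24} made this obstruction quantitative. Their unextendible entanglement measures the distance from $\rho_{AB}$ to the best forgery, and it limits exact and probabilistic distillation. Later work extended limits of this kind to approximate key distillation \cite{SW24,SHPW25}.

These results are converse bounds. Ref.~\cite{WWW24} asks how closely they can be approached, suggests hypothesis testing as a tool, and asks for a version of the measure that treats the two parties symmetrically. For the usual distillation tasks, however, unextendibility is not even the right qualitative criterion. Some unextendible states have no one-way key \cite{ZW26,UHE26}, and some two-extendible states become distillable once Bob may reply.

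The second of these failures rests on an assumption that is normally left implicit: Alice knows that the reply comes from Bob. An adversary who can reproduce Bob's system can also answer in his name. In this paper we drop the assumption and give the adversary control of the content and timing of all messages. The parties are honest and share independent copies of a known finite-dimensional state. We obtain the following results.
\begin{enumerate}
\item If quantum messages are allowed, a party can authenticate all the others if and only if the adversary cannot reproduce the systems of any group of them (Section~\ref{sec:auth}). When the adversary holds the purification, this says that the state is unextendible on the far side of every cut. For each cut it is decided by a semidefinite program.

\item If every party satisfies this condition, then $O((1+1/u)\log(1/\ve))$ copies suffice to generate any amount of entanglement with error $\ve$ over insecure quantum channels, and $\Omega(\log(1/\ve)/u)$ copies are necessary (Section~\ref{sec:overhead}). Here $u$ is the smallest logarithmic unextendible fidelity of \cite{WWW24} over both sides of all cuts, $\ve$ is small, and the constants depend only on the number of parties. For $u\le1$, this symmetric measure therefore determines the overhead up to a constant factor.

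\item If the messages are classical, the distillable entanglement keeps its full authenticated value when $u>0$ and vanishes when $u=0$ (Section~\ref{sec:distill}).

\item For two parties, the distillable key also obeys an all-or-nothing law (Section~\ref{sec:key}). Its criterion is unextendibility whenever the state is distillable. We show by example that this proviso is needed.
\end{enumerate}

The main difficulty appears with three or more parties. A test for forgery across a cut acts on the systems of everyone on the verifying side, and these parties cannot yet trust their links to one another. Sending their systems in the clear would give the adversary much more than the purification. We have every party teleport its systems to the verifier over a link that has \emph{not} been verified, and we let a fingerprint of the link decide which copies are sent. A party whose link is genuine thereby joins the verifying side. A party whose link is not genuine withholds many of the copies that the verifier goes on to test. The attack thus selects a cut, and the adversary has to forge across it.

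\begin{remark}[Relation to earlier work]
The closest results are classical. For two parties holding random variables, Maurer and Wolf \cite{MW03} proved that the key rate over an unauthenticated channel is zero if the adversary can simulate one of the variables, and is the full rate otherwise. Theorem~\ref{thm:key} contains this statement, and the idea of letting a message select the copies to be revealed is theirs. Renner and Wolf \cite{RW04} studied one-sided authentication from classical correlations and noted that such correlations can replace the initial key in quantum key distribution. Tests against quantum forgeries go back to \cite{Bus12,CHM16}. Qian and Zhandry \cite{QZ26} consider a different problem, impersonation by an eavesdropper who watches repeated runs of an authentication protocol. We use link testing from \cite{BCGST02} and interactive hashing in the style of \cite{NSS08}. That an adversary can do no more than split an unauthenticated network into internally secure groups is an idea of Barak \emph{et al.}~\cite{BCLPR05}, who work with computational security. To our knowledge, the characterization for quantum states, its multipartite form, and the bounds on the overhead are new.
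\end{remark}

\section{Preliminaries}

This section fixes the measure of unextendibility and the model of communication.

\subsection{Notations}

All systems are finite-dimensional, and logarithms are binary. We write $[m]=\{1,\dots,m\}$, where $m\ge2$. For $J\subseteq[m]$, the system $A_J$ consists of all $A_j$ with $j\in J$, and $J^c=[m]\setminus J$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The symbol $\Phi^d$ denotes the projector onto the GHZ state $d^{-1/2}\sum_{i=1}^d\ket{i}^{\ox m}$, which is maximally entangled when $m=2$. With two parties we call them Alice and Bob and write $A,B$ for $A_1,A_2$. An \emph{operation} is a completely positive map that does not increase the trace.

\subsection{Unextendibility across a cut}

A \emph{source} is a state $\rho$ on $A_1\cdots A_mE$. Party $i$ holds $A_i$ and the adversary, Eve, holds $E$. When only $\rho_{A_{[m]}}$ is specified, $E$ is taken to purify it. Our theorems hold for arbitrary $E$.

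\begin{definition}[Forgeries]
For a nonempty set $J\subsetneq[m]$, let
\begin{align}
\cF_J&\coloneqq\{(\id\ox\cR)(\rho_{A_{J^c}E}):\ \cR\text{ is a channel from }E\text{ to }A_J\},\\
u_J&\coloneqq-\log\max_{\sigma\in\cF_J}F(\rho_{A_{[m]}},\sigma).
\end{align}
The set $J$ is \emph{simulable} if $u_J=0$. We put
\begin{equation}
u^{(h)}\coloneqq\min_{J\not\ni h}u_J,\qquad u\coloneqq\min_Ju_J=\min_hu^{(h)}.
\end{equation}
\end{definition}

If $E$ is a purifying system, then $\cF_J$ is the set of free states of \cite{WWW24} for the cut $A_{J^c}:A_J$. In that case $2^{-u_J}$ is the unextendible fidelity, $u_J$ is the measure $\widetilde E^u_{1/2}$, and $J$ is simulable exactly when the state is two-extendible on $A_J$. For any $E$, the number $2^{-u_J}$ is the value of a semidefinite program \cite{BT16,WWW24}.

\subsection{Protocols without authentication}

The parties and Eve start with $n$ independent copies of the source. A protocol gives each party a finite list of steps. In a step, the party takes in a register, applies a channel to this register and its memory, and puts out a register. Either register may be trivial, and private randomness is free.

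Every register put out goes to Eve, and every register taken in comes from her. She has an unrestricted quantum memory, which initially contains $E^n$. By measuring it she decides adaptively which party moves next, until all have finished. She is \emph{passive} if she forwards all messages unchanged and in the intended order. The parties thus have no common clock and no shared key. The protocol is \emph{classical} if all of its messages are classical, and \emph{quantum} if there is no such restriction.

\section{Authentication from unextendibility}
\label{sec:auth}

We state the main theorem and prove its converse part in Section~\ref{sec:main}. Section~\ref{sec:tools} collects three tools, Section~\ref{sec:protocol} describes the protocol, and Section~\ref{sec:analysis} analyzes it.

\subsection{The characterization}
\label{sec:main}

To authenticate a message, it suffices to send it in the clear and then check that the sender and the receiver hold the same string. We take this check as the basic task.

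\begin{definition}[Check]
In a \emph{check} for party $h$ on $L$-bit strings, every party $j\ne h$ has an input $x_j'$, party $h$ has inputs $(x_j)_{j\ne h}$, and $h$ finally accepts or rejects. Eve chooses the input of each party just before its first step. The check has error $\ve$ if the following hold.
\begin{enumerate}
\item \emph{Completeness.} If Eve is passive and $x_j=x_j'$ for all $j$, then $h$ accepts with probability at least $1-\ve$.
\item \emph{Soundness.} For every attack, the probability is at most $\ve$ that $h$ accepts at a moment when some $j\ne h$ has no input yet or has $x_j'\ne x_j$.
\end{enumerate}
Let $n_h(\ve)$ be the least number of copies with which a quantum check of error $\ve$ exists for every $L$.
\end{definition}

Soundness persists when a check is run inside a larger protocol that uses other copies of the source, because the rest of that protocol can be counted as part of Eve.

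\begin{theorem}[Authentication]
\label{thm:auth}
For each $m$ there is a constant $C_m$ such that the following holds for every source, every party $h$, and every $\ve\in(0,1/2)$. If $u^{(h)}=0$, then no check for $h$ has error $\ve$, whatever the number of copies. If $u^{(h)}>0$, then
\begin{equation}
\label{eq:auth}
\frac{1}{2u^{(h)}}\log\frac1{4\ve}\ \le\ n_h(\ve)\ \le\ C_m\Big(1+\frac1{u^{(h)}}\Big)\log\frac1\ve .
\end{equation}
The upper bound is achieved by checks in which the number of transmitted qubits is independent of $L$, all other messages being classical.
\end{theorem}

\begin{proof}[Proof of the converse part]
Choose $J\not\ni h$ with $u_J=u^{(h)}$ and an optimal forgery $\sigma\in\cF_J$. Eve turns every copy of $E$ into a forged $A_J$. She runs the programs of the parties in $J$ on these systems, with the inputs that $h$ expects, and she forwards all messages between them and the parties in $J^c$ faithfully. The true parties in $J$ are given different inputs.

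From the point of view of $h$, this is the passive run on $\sigma^{\ox n}$. Hence that run accepts with probability at most $\ve$, while the passive run on $\rho^{\ox n}$ accepts with probability at least $1-\ve$. If $u_J=0$, the two runs are the same and $\ve\ge1/2$. In general, monotonicity and multiplicativity of the fidelity give $2^{-nu_J}\le2\sqrt\ve$.
\end{proof}

\subsection{Tests, fingerprints, and links}
\label{sec:tools}

The first tool is a test whose soundness multiplies over repetitions, even when Eve treats all copies jointly. It comes from the dual program for the fidelity \cite{BT16,WWW24} (proof in Appendix~\ref{app:test}).

\begin{lemma}[Tests]
\label{lem:test}
Let $u_J>0$, $\delta\in(0,1)$, and $b\ge2\log(1/\delta)/u_J$. There is a projector $M_J$ on $b$ copies of $A_{[m]}$ with $\tr[M_J\rho_{A_{[m]}}^{\ox b}]\ge1-\delta$ such that, for every $q\ge1$ and every operation $\cR$ from $E^{bq}$ to $A_J^{bq}$,
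\begin{equation}
\tr\big[M_J^{\ox q}\,(\id\ox\cR)(\rho_{A_{J^c}E}^{\ox bq})\big]\le\delta^q .
\end{equation}
\end{lemma}

The second tool shortens the strings to be compared. It uses no copies of the source and is a simple variant of the protocol of Naor, Segev, and Smith \cite{NSS08} (proof in Appendix~\ref{app:finger}).

\begin{lemma}[Fingerprints]
\label{lem:finger}
For all integers $L,\lambda\ge1$ there is a classical two-party protocol that turns $L$-bit inputs $s,s'$ into outputs $v,v'$ of $512\lambda$ bits, with the following properties. If Eve is passive and $s=s'$, then $v=v'$. Under any attack, the probability that both parties finish with $v=v'$ although $s\ne s'$ is at most $2^{-\lambda}$.
\end{lemma}

The third tool is the purity test of \cite{BCGST02}, run without authentication. To create a \emph{link} of $k$ qubit pairs with parameter $\lambda$, a sender and a receiver proceed as follows.
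\begin{enumerate}
\item[(L1)] The sender prepares $k+\lambda$ ebits, keeps one half $P$, and sends the other half.
\item[(L2)] The receiver takes in a register $Q$ of $k+\lambda$ qubits and applies a uniformly random Clifford unitary $C$ to it. It measures the last $\lambda$ qubits in the computational basis, with outcome $y$, and sends a description of $C$. Its \emph{label} is $w=(C,y)$.
\item[(L3)] The sender takes in the description of a Clifford unitary $C'$ and applies the complex conjugate of $C'$ to $P$. It measures the last $\lambda$ qubits, with outcome $y'$. Its label is $w'=(C',y')$.
\end{enumerate}
The remaining $k$ qubits on each side form the link. We regard $P$ as present in the sender's memory from the start.

Suppose that these steps are part of a larger experiment, which may discard some of its runs. To \emph{idealize} the link means to change the experiment as follows. Just before (L2), the run is discarded unless (L3) has not yet occurred and a projective measurement finds $PQ$ in the state of $k+\lambda$ ebits. Discarded runs count towards no outcome, and probabilities are not renormalized. In the idealized experiment, whenever $w=w'$, the link consists of $k$ perfect ebits that are uncorrelated with everything else. The next lemma shows that little is lost in passing to this experiment (proof in Appendix~\ref{app:link}).

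\begin{lemma}[Links]
\label{lem:link}
Let $\cA$ be an outcome of a final measurement which implies that (L2) and (L3) have occurred with $w=w'$. If $\Pr'$ denotes probabilities after the link has been idealized, then
\begin{equation}
\sqrt{\Pr[\cA]}\le\sqrt{{\Pr}'[\cA]}+2^{-\lambda/2}.
\end{equation}
\end{lemma}

\subsection{The protocol}
\label{sec:protocol}

Assume that $u^{(h)}>0$. We call $h$ the \emph{verifier} and the other parties \emph{senders}. Set
\begin{gather}
\lambda=\lceil\log(1/\ve)\rceil+4m,\qquad \ell=512\lambda,\qquad q=4m(\ell+1),\qquad N=4^{m+1}q,\\
\delta=2^{-m-3N/q},\qquad b=\big\lceil2\log(1/\delta)/u^{(h)}\big\rceil .
\end{gather}
Note that $\delta$ depends only on $m$. The copies are arranged in $N$ \emph{blocks}. Each block contains one \emph{group} of $b$ copies for every nonempty set $J$ of senders. A block \emph{passes} if, for every $J$, its group $J$ passes the test $M_J$ of Lemma~\ref{lem:test}. The total number of copies is $n=Nb(2^{m-1}-1)$, which obeys the upper bound in \eqref{eq:auth} for a suitable $C_m$.

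For each sender $j$ and each $v\in\{0,1\}^\ell$ we fix a set of blocks $S_j(v)\subseteq[N]$, and we put $S_j(\bot)=\emptyset$. A \emph{pattern} is a list $(v_j,v_j')_{j\ne h}$ with $v_j\in\{0,1\}^\ell$ and $v_j'\in\{0,1\}^\ell\cup\{\bot\}$. Its \emph{mismatch set} is $J=\{j:v_j'\ne v_j\}$. There are at most $2^{2m(\ell+1)}=2^{q/2}$ patterns. We require that every pattern with $J\ne\emptyset$ satisfy
\begin{equation}
\label{eq:T}
|T|\ge2q,\qquad\text{where}\quad T\coloneqq\bigcap_{j\ne h}S_j(v_j)\ \setminus\ \bigcup_{j\in J}S_j(v_j').
\end{equation}
Such sets exist. If they are drawn uniformly and independently, then for a fixed pattern the blocks lie in $T$ independently, each with probability at least $4^{-m}$. The mean of $|T|$ is thus at least $4q$, and the Chernoff bound gives $\Pr[|T|<2q]\le e^{-q/2}$. A union bound over the patterns completes the argument.

The check has four stages.
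\begin{enumerate}
\item Each sender $j$ creates a link with the verifier, with parameter $\lambda$. The link is long enough to teleport $A_j^n$ and to supply the key used in stage 3. The labels are $w_j'$ at the sender and $w_j$ at the verifier.

\item Sender $j$ and the verifier run Lemma~\ref{lem:finger} on $(x_j',w_j')$ and $(x_j,w_j)$. They obtain $v_j'$ and $v_j$.

\item In the step in which it obtains $v_j'$, sender $j$ teleports its share of every block in $S_j(v_j')$. For each other block it teleports a fixed blank state and leaves its share untouched. It encodes the string of Bell outcomes as an element $z_j$ of the field $\mathbb F_{2^r}$, where $r$ is the larger of $\lambda$ and the length of this string. It measures $2r$ further link qubits in the computational basis to get $\alpha_j,\beta_j\in\mathbb F_{2^r}$. It sends $z_j$ together with the tag $\alpha_jz_j+\beta_j$ \cite{WC81}.

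\item The verifier measures its own halves of these $2r$ pairs, checks the tags, and applies the teleportation corrections. It then tests the blocks in $\bigcap_jS_j(v_j)$, using its own shares and the teleported ones. It accepts if all tags are valid and fewer than $q$ of these blocks fail.
\end{enumerate}
The only quantum messages are those of (L1), and their size does not depend on $L$.

\subsection{Analysis of the protocol}
\label{sec:analysis}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:auth}]
\emph{Completeness.} In a passive run with equal inputs, the links are perfect and $v_j=v_j'$ for all $j$. The verifier receives the true shares of all tested blocks. These blocks fail independently, each with probability at most $2^m\delta$. The probability that $q$ of them fail is at most $2^N(2^m\delta)^q=2^{-2N}\le\ve$.

\emph{Soundness.} Fix an attack, and stop the experiment when the verifier decides. Put $v_j'=\bot$ if sender $j$ has not yet carried out stage 3. This defines a random pattern. By Lemma~\ref{lem:finger}, except with probability $m2^{-\lambda}$, every sender outside the mismatch set has $x_j'=x_j$ and $w_j'=w_j$.

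For a nonempty set $J$ of senders, let $G$ be the set of the remaining senders. Let $\cA_J$ be the event that the verifier accepts, the mismatch set is $J$, and $w_j'=w_j$ for all $j\in G$. The probability of a wrong acceptance is at most
\begin{equation}
\label{eq:sum}
m2^{-\lambda}+\sum_{J\ne\emptyset}\Pr[\cA_J].
\end{equation}
Fix $J$. We bound $\Pr[\cA_J]$ in three steps.

First, we idealize the links of the senders in $G$, one after another. Lemma~\ref{lem:link} gives
\begin{equation}
\label{eq:ideal}
\Pr[\cA_J]\le2\,{\Pr}'[\cA_J]+2m^22^{-\lambda}.
\end{equation}
We may also discard a run as soon as $w_j'\ne w_j$ for some $j\in G$, since this does not affect $\cA_J$. The senders in $G$ now have perfect links.

Second, we remove Eve's access to these links. For $j\in G$, the key $(\alpha_j,\beta_j)$ is uniform and independent of $z_j$, and Eve learns about it only through one tag. She therefore produces a valid tag for a string other than $z_j$ with probability at most $2^{-\lambda}$. At a cost of $m2^{-\lambda}$, we may restrict to runs in which the verifier receives the correct $z_j$ from every $j\in G$. Teleportation over perfect ebits with the correct correction is the identity channel, and its Bell outcomes are uniform and independent of the input. These runs are thus reproduced exactly if each $j\in G$ hands the teleported registers directly to the verifier and announces a fresh uniform string $z_j$.

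Third, we fix a pattern with mismatch set $J$, and we let $T$ be as in \eqref{eq:T}. All blocks in $T$ are tested. If the verifier accepts, then some set $U\subseteq T$ of $q$ blocks passes. Fix $U$, and consider the $bq$ copies that make up group $J$ in the blocks of $U$. On the event that this pattern occurs, these copies are treated as follows.
\begin{itemize}
\item Their systems $A_{J^c}$ reach the test undisturbed. The verifier holds its own, and each $j\in G$ hands its share over because $U\subseteq S_j(v_j)=S_j(v_j')$.
\item Their systems $A_J$ are never acted on, because $U\cap S_j(v_j')=\emptyset$ for $j\in J$.
\end{itemize}
All other initial systems, apart from the systems $E^{bq}$ of these copies, are independent of them. Consequently the rest of the experiment, restricted to the event under consideration, is an operation from $E^{bq}$ to the registers that the verifier uses in place of $A_J^{bq}$. By Lemma~\ref{lem:test}, all $q$ tests $M_J$ then pass with probability at most $\delta^q\le2^{-3N}$.

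There are at most $2^{q/2}\le2^N$ patterns and at most $2^N$ sets $U$. Hence ${\Pr}'[\cA_J]\le m2^{-\lambda}+2^{-N}$. Inserting this in \eqref{eq:ideal} and \eqref{eq:sum}, and using $N\ge\lambda$, bounds the probability of a wrong acceptance by
\begin{equation}
\big(m+2^{m+1}(m^2+m+1)\big)2^{-\lambda}\le2^{4m-\lambda}\le\ve .
\end{equation}
This completes the proof.
\end{proof}

The same protocol gives a meaning to the min-unextendible entanglement $E^u_{\min}$ of \cite{WWW24}. Let $\Pi$ project onto the support of $\rho_{A_{[m]}}$.

\begin{proposition}[Perfect completeness]
Quantum checks for $h$ that never reject a passive run with equal inputs, and have arbitrarily small soundness error, exist if and only if $\max_{\sigma\in\cF_J}\tr[\Pi\sigma]<1$ for every nonempty $J\not\ni h$. For two parties, a purifying Eve, and Alice as verifier, this condition is $E^u_{\min}(\rho_{AB})>0$.
\end{proposition}

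\begin{proof}
If the condition holds, use $M_J=\Pi^{\ox b}$ with $b$ large. Soundness of this test follows from \eqref{eq:mult} in Appendix~\ref{app:test}, and honest blocks always pass. If the condition fails, some forgery satisfies $\sigma\le c\rho_{A_{[m]}}$ for a finite $c$. A check that never rejects $\rho^{\ox n}$ then never rejects $\sigma^{\ox n}$, so the attack of Section~\ref{sec:main} always succeeds.
\end{proof}

\section{Applications for entanglement and secret key distillation}

We now use checks to secure distillation protocols. Since Eve can block the last message, the parties cannot always agree on whether a run has succeeded. Each party therefore has its own flag, and security is required as soon as any party accepts.

\begin{definition}[Secure distillation]
In an $(n,d,\ve)$ \emph{distillation protocol}, each party $i$ uses $n$ copies and ends with a $d$-dimensional register $K_i$ and a flag. If Eve is passive, all parties accept with probability at least $1-\ve$. Under any attack, the probability is at most $\ve$ that some party accepts and $K_1\cdots K_m$ fails the test $\Phi^d$.
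\end{definition}

The target is pure, so such a protocol also decouples the accepted output from Eve. Measuring the output gives a secret key.

\subsection{Overhead of entanglement generation over insecure quantum channels}
\label{sec:overhead}

Let $n(\ve)$ be the least $n$ such that a quantum $(n,2^k,\ve)$ protocol exists for \emph{every} $k$. This is the number of copies needed to start a secure quantum network of unlimited capacity.

\begin{theorem}
\label{thm:overhead}
For each $m$ there is a constant $C_m'$ such that the following holds for every source and every $\ve\in(0,1/24)$. If $u=0$, there is no $(n,d,\ve)$ protocol with $d\ge2$, for any $n$. If $u>0$, then
\begin{equation}
\frac1{2u}\log\frac1{6\ve}\ \le\ n(\ve)\ \le\ C_m'\Big(1+\frac1u\Big)\log\frac1\ve .
\end{equation}
\end{theorem}

\begin{proof}
Let $u>0$. Each party $j\ge2$ creates a link of $k$ pairs with party 1, with some parameter $\kappa$. Party 1 prepares $\Phi^{2^k}$ and teleports the $j$th share over link $j$, with Bell outcomes $z_j$. Its \emph{view} is the list $(w_j,z_j)_{j\ge2}$, which it sends to everyone. The view of party $j$ is the list it receives, with the entry $w_j$ replaced by its own label $w_j'$. It corrects its register according to the entry $z_j$ of this view.

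The parties then compare their views by $m$ checks of error $\ve/(2m)$, one for each verifier, on disjoint sets of copies. Each party accepts if its own check does. Completeness is immediate. Except with probability $\ve/2$, all views agree whenever some party accepts. Once all links are idealized, agreement of the views makes the output perfect. By Lemma~\ref{lem:link}, the probability that the views agree and the output fails the test is therefore at most $m^22^{-\kappa}$. This is at most $\ve/2$ for large $\kappa$. The number of copies is given by Theorem~\ref{thm:auth} and does not depend on $k$ or $\kappa$.

For the converse, choose $J$ with $u_J=u$ and a party $i\notin J$. Eve impersonates $J$ as in Section~\ref{sec:main} and obtains output registers $K_J'$. Let $\Phi$ and $\Phi'$ be the projector $\Phi^d$ on $K_{J^c}K_J$ and on $K_{J^c}K_J'$, respectively. Then $\|\Phi'\Phi\|=1/d$. Let $\ket\varphi$ be the component of the purified final state in which $i$ accepts. Security gives $\|(\1-\Phi)\ket\varphi\|\le\sqrt\ve$, and hence
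\begin{equation}
\|\Phi'\ket\varphi\|\le\sqrt\ve+1/d .
\end{equation}
The square of the left-hand side is the probability that $i$ accepts and the output passes the test in a passive run on $\sigma^{\ox n}$, where $\sigma$ is the optimal forgery. On $\rho^{\ox n}$ this probability is at least $1-2\ve$. Monotonicity of the fidelity yields
\begin{equation}
2^{-nu}\le\sqrt{2\ve}+\sqrt\ve+1/d\le\sqrt{6\ve}+1/d .
\end{equation}
For $u=0$ and $d\ge2$, this contradicts $\ve<1/24$. For $u>0$, let $d\to\infty$.
\end{proof}

\subsection{Entanglement distillation over insecure classical channels}
\label{sec:distill}

Let $D(\rho)$ be the usual asymptotic rate of distilling GHZ states by local operations and authenticated classical communication (LOCC), with finitely many finite messages at each block length. For $m=2$ it is the two-way distillable entanglement. Let $D^*(\rho)$ be the supremum of the rates $R\ge0$ such that, for every $\ve>0$ and all large $n$, there is a \emph{classical} $(n,d,\ve)$ protocol with $d\ge2^{nR}$.

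We may assume that an LOCC protocol broadcasts all its messages in a fixed order of speakers. To \emph{compile} it, run it without authentication, and call the transcript seen by a party its view. Then compare the views by $m$ checks on fresh copies, one for each verifier. A party accepts if its own check does. The following lemma reduces every attack to passive eavesdropping (proof in Appendix~\ref{app:compile}).

\begin{lemma}[Compilation]
\label{lem:compile}
Let $\omega$ be the joint state of the outputs, the transcript, and $E^n$ after a passive run of an LOCC protocol. Compile the protocol with checks of error $\eta$, and fix any attack. Restrict the final state of the outputs, the flags, and Eve's memory to the event that some party accepts. The result is within $m\eta$ in trace norm of $(\id\ox\cE)(\omega)$, where $\cE$ is an operation acting only on the transcript and $E^n$.
\end{lemma}

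\begin{theorem}[All-or-nothing law for entanglement]
\label{thm:distill}
For every source,
\begin{equation}
D^*(\rho)=\begin{cases}D(\rho)&\text{if }u>0,\\0&\text{if }u=0.\end{cases}
\end{equation}
In particular, a bipartite state with a purifying Eve keeps its full distillable entanglement if it is unextendible on both sides, and loses all of it otherwise.
\end{theorem}

\begin{proof}
A passive run is an LOCC protocol, so $D^*\le D$. The case $u=0$ follows from Theorem~\ref{thm:overhead}. Assume that $u>0$ and $D(\rho)>0$.

We first make the checks classical. A check of error $\eta/2$ from Theorem~\ref{thm:auth} sends a number of qubits that is independent of $L$. Since $D(\rho)>0$, a further fixed number of copies can be converted by LOCC into enough ebits to teleport these qubits, with total error at most $\eta/2$. We run this conversion and the teleportation without any authentication. They increase the completeness error by at most $\eta/2$. They do not affect soundness, since they use independent copies and can be counted as part of Eve. This gives classical checks of error $\eta$ whose number of copies is independent of $L$.

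Now take LOCC protocols of rate $R<D(\rho)$ and infidelity $\ve_n\to0$, and compile them with these checks. By Lemma~\ref{lem:compile}, the compiled protocols have error at most $\ve_n+m\eta$. The number of additional copies does not grow with $n$, so every rate below $R$ is achieved. Since $\eta$ is arbitrary, $D^*\ge D$.
\end{proof}

\subsection{Secret key distillation over insecure classical channels}
\label{sec:key}

In this subsection $m=2$. Let $K(\rho)$ be the two-way distillable key with authenticated public communication. Define $K^*(\rho)$ in the same way as $D^*(\rho)$, but with classical outputs and the following security condition. Under every attack, the final state restricted to the event that someone accepts must be within $\ve$ in trace norm of a uniform shared key, tensored with some subnormalized state of the flags and Eve's memory.

Key can be distilled from states that provide no ebits for teleportation \cite{HHHO05}. The relevant notion of simulation is then weaker.

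\begin{definition}[Classical simulability]
Bob is \emph{classically simulable} if the following holds for every $n$ and every classical protocol on $n$ copies. Using only $E^n$ and taking Bob's place in the conversation, Eve can leave Alice's memory in exactly the state that it has after a passive run. The definition for Alice is symmetric.
\end{definition}

Any departure from perfect simulation can be amplified into a check (proof in Appendix~\ref{app:key}).

\begin{theorem}[All-or-nothing law for key]
\label{thm:key}
For every two-party source, $K^*(\rho)=0$ if Alice or Bob is classically simulable, and $K^*(\rho)=K(\rho)$ otherwise.
\end{theorem}

For a classical source, Bob can send his whole variable, so classical simulability is the condition of \cite{MW03}. The two notions of simulation also agree for all distillable states.

\begin{corollary}
If $m=2$ and $D(\rho)>0$, then $K^*(\rho)=K(\rho)$ when $u>0$, and $K^*(\rho)=0$ when $u=0$.
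\end{corollary}

\begin{proof}
A simulable party is classically simulable. If $u>0$, the proof of Theorem~\ref{thm:distill} provides classical checks of small error in both directions. These are incompatible with classical simulability of either party. Now apply Theorem~\ref{thm:key}.
\end{proof}

The hypothesis $D(\rho)>0$ cannot be removed. The reason is that a forgery of the \emph{transpose} of Bob's system suffices for any classical conversation. Our example uses a two-qubit Pauli channel of the kind found in \cite{UHE26} (proof in Appendix~\ref{app:example}).

\begin{proposition}
\label{prop:example}
There is a bipartite state $\rho$ with positive partial transpose that is unextendible on both sides and has $K(\rho)>0$, but $K^*(\rho)=0$ against a purifying Eve.
\end{proposition}

By Theorem~\ref{thm:overhead}, this same state yields unlimited key once the insecure channel may carry qubits.

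\subsection{Examples}

Throughout this subsection, Eve holds the purification.

\textbf{Isotropic states:} The $d\times d$ isotropic state with overlap $r=\tr[\Phi^d\rho]$ is distillable for $r>1/d$ \cite{HH99}. It is two-extendible, on either side, exactly when $r\le(d+1)/(2d)$ \cite{JV13}. Thus $D^*=D$ and $K^*=K$ above the second threshold, and $D^*=K^*=0$ at and below it. For qubits the threshold is $r=3/4$. Since $D$ is positive there and nondecreasing for larger $r$, the unauthenticated rate is discontinuous at this point.

\textbf{Pure states:} If $\rho_{A_{[m]}}$ is pure, then $2^{-u_J}$ is the largest eigenvalue of $\rho_{A_J}$ \cite{WWW24}. Hence $u>0$ exactly when the state is entangled across every cut. A code state of the five-qubit code has $u=1$, although all of its two-party marginals are maximally mixed. No two parties can authenticate each other from their own systems, yet the five together can secure the whole network.

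\textbf{Erased states:} Let $\zeta$ be an ebit whose halves are erased independently, each with probability $1/2$. It is two-extendible on both sides, so $D^*(\zeta)=0$, whereas $D(\zeta)\ge1/4$. For any bipartite $\rho$, the state $\rho\ox\zeta$ is two-extendible on a given side exactly when $\rho$ is. Theorem~\ref{thm:distill} gives
\begin{equation}
D^*(\rho\ox\zeta)>0\quad\Longleftrightarrow\quad\rho\text{ is unextendible on both sides}.
\end{equation}
One fixed extendible state is therefore activated by every state that is unextendible on both sides, including bound entangled ones.

\section{Concluding remarks}

For honest parties sharing copies of a known state against a purifying adversary, we have shown that unextendibility across all cuts is exactly what is needed to replace authenticated communication by insecure quantum communication. It also decides whether entanglement distillation survives the loss of authentication. The unextendible fidelity, which was introduced in the study of converse bounds, supplies the tests that achieve these results and determines their cost up to a constant when $u\le1$.

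Three questions remain open. First, our bounds on the overhead do not match when $u$ is large, because the protocol treats each copy as indivisible. We do not know whether a single copy with large $u$ always suffices for authentication with small error. Second, our constants grow exponentially with $m$, and we have not tried to optimize them. Third, classical simulability is defined through all numbers of copies. Proposition~\ref{prop:example} shows that it is weaker than two-extendibility, and we have no single-copy description of it for bound entangled states.

\appendix

\section{Proof of Lemma~\ref{lem:test}}
\label{app:test}

Write $\omega=\rho_{A_{[m]}}$, and let $g(Y)=\max_{\sigma\in\cF_J}\tr[Y\sigma]$ for $Y\ge0$. Alberti's formula \cite{Alb83} states that
\begin{equation}
F(\omega,\sigma)=\inf_{Y>0}\tfrac12\big(\tr[Y^{-1}\omega]+\tr[Y\sigma]\big).
\end{equation}
The expression on the right is convex in $Y$ and affine in $\sigma$, and $\cF_J$ is compact and convex. By the minimax theorem,
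\begin{equation}
2^{-u_J}=\inf_{Y>0}\tfrac12\big(\tr[Y^{-1}\omega]+g(Y)\big).
\end{equation}
Put $f=2^{-u_J/2}$, which exceeds $2^{-u_J}$. Choose $Y$ for which the average is below $f$, and rescale it so that both terms equal their geometric mean. Then
\begin{equation}
\label{eq:cert}
\tr[Y^{-1}\omega]\le f,\qquad g(Y)\le f .
\end{equation}

Next we claim that, for every $Y\ge0$, every $k$, and every operation $\cR$ from $E^k$ to $A_J^k$,
\begin{equation}
\label{eq:mult}
\tr\big[Y^{\ox k}(\id\ox\cR)(\rho_{A_{J^c}E}^{\ox k})\big]\le g(Y)^k .
\end{equation}
For $k=1$, the left-hand side equals $\tr[\Gamma X]$. Here $\Gamma$ is the Choi operator of $\cR$, and $X=\tr_{A_{J^c}}[Y\rho_{A_{J^c}E}^{T_E}]$ acts on $EA_J$. This quantity is nonnegative for every $\Gamma\ge0$, so $X\ge0$. Channels are described by $\Gamma\ge0$ and $\tr_{A_J}\Gamma=\1_E$. Semidefinite duality therefore gives an operator $W\ge0$ on $E$ with $X\le W\ox\1$ and $\tr W=g(Y)$. For general $k$, the left-hand side of \eqref{eq:mult} is $\tr[\Gamma X^{\ox k}]$. Since $X^{\ox k}\le W^{\ox k}\ox\1$ and $\tr_{A_J^k}\Gamma\le\1$, the claim follows.

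Let $M_J$ project onto the eigenspaces of $Y^{\ox b}$ with eigenvalue at least one. Then $\1-M_J\le(Y^{-1})^{\ox b}$ and $M_J^{\ox q}\le Y^{\ox bq}$. Both assertions now follow from \eqref{eq:cert}, \eqref{eq:mult}, and $f^b\le\delta$.

\section{Proof of Lemma~\ref{lem:finger}}
\label{app:finger}

If $L\le512\lambda$, each party outputs its string padded with zeros. Otherwise the parties shorten their strings as follows and repeat.

Put $\mu=\lceil2\log L\rceil+\lambda$. Each party reads its string as the coefficients of a polynomial of degree less than $L$ over $\mathbb F_{2^\mu}$. Once its string is fixed, it draws a uniform point of the field and sends it. It then takes in a point, supposedly the other party's. Its new string lists the first party's point, the second party's point, and the values of its own polynomial at these two points. In a passive run, equal strings remain equal.

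Suppose that the old strings differ and the new ones agree. Then both points that were actually drawn appear in both new strings, so both are roots of the nonzero difference of the two polynomials. Whichever point is drawn later is drawn when both old strings are already fixed. This holds for any scheduling by Eve. The event therefore has probability at most $L2^{-\mu}\le2^{-\lambda}/L$.

The new length is $4\mu\le8\log L+4+4\lambda$, which is at most $L/2$ when $L>512\lambda$. The lengths at which a reduction is made thus at least halve each time, and all exceed $512$. Their reciprocals sum to less than one, so the total error is at most $2^{-\lambda}$.

\section{Proof of Lemma~\ref{lem:link}}
\label{app:link}

Purify the experiment, keeping records of all classical data, including Eve's scheduling decisions. The components in which (L2) occurs at different times are then orthogonal, and the evolution is a contraction. Consider the state just before (L2), together with the fresh choice of $C$. We split it according to whether (L3) has already occurred.

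If it has, then $C'$ was fixed before $C$ was drawn. Only the part with $C=C'$ contributes to $\cA$. Since there are at least $2^\lambda$ Clifford unitaries, this part has relative weight at most $2^{-\lambda}$.

If it has not, then $P$ is untouched. The vectors $\ket{\Phi_\sigma}=(\1\ox\sigma)\ket\Phi$ form an orthonormal basis of $PQ$, where $\ket\Phi$ consists of $k+\lambda$ ebits and $\sigma$ runs over the Pauli operators. Up to a phase, $\overline C\ox C$ maps $\ket{\Phi_\sigma}$ to $\ket{\Phi_{C\sigma C^\dagger}}$. Write
\begin{equation}
\1=\Phi+\Delta_C+\Xi_C .
\end{equation}
Here $\Delta_C$ projects onto those $\ket{\Phi_\sigma}$ for which $C\sigma C^\dagger$ has a factor $X$ or $Y$ among the last $\lambda$ qubits, and $\Xi_C$ projects onto the remaining ones with $\sigma\ne\1$.

Nothing acts on $P$ between (L2) and (L3). On the event $C'=C$, we may therefore move the sender's rotation and measurement back to the time of (L2). The component $\Delta_C$ then gives $y'\ne y$ with certainty, and it does not contribute to $\cA$. For $\sigma\ne\1$, the operator $C\sigma C^\dagger$ is uniform, up to sign, over the nontrivial Pauli operators. Hence
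\begin{equation}
\mathbb E_C\,\Xi_C\le\frac{4^k2^\lambda-1}{4^{k+\lambda}-1}\,\1\le2^{-\lambda}\,\1 .
\end{equation}
The state of $PQ$ is independent of $C$, so the component $\Xi_C$ has relative weight at most $2^{-\lambda}$.

The component $\Phi$ is the one retained by the idealized experiment. The final vectors for the outcome $\cA$ in the two experiments thus differ by a vector of norm at most $2^{-\lambda/2}$. The triangle inequality gives the lemma.

\section{Proof of Lemma~\ref{lem:compile}}
\label{app:compile}

By soundness of the checks, the event that some party accepts while two views differ has probability at most $m\eta$. It remains to consider the event that some party accepts and all views equal the same transcript $t$.

On this event, party $i$ has applied to its own systems the composition $\cL_i^t$ of the branches of its instruments selected by $t$. These are the same maps as in a passive run, so that
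\begin{equation}
\omega=\sum_t(\cL_1^t\ox\cdots\ox\cL_m^t\ox\id_{E^n})(\rho^{\ox n})\ox|t\rangle\!\langle t| .
\end{equation}
The rest of the experiment interacts with these systems only through classical messages whose values are fixed by $t$. It therefore commutes with all the $\cL_i^t$, whatever the order of the steps.

Its effect is a map $\cE^t$ on $E^n$, described as follows. Replace each party by a device that sends the messages prescribed by $t$ and enters the checks with view $t$. Run the attack. Keep the branch in which Eve delivers the messages prescribed by $t$ and some party accepts. This is a branch of a physical process, so $\cE^t$ is an operation. The required map $\cE$ reads $t$ and applies $\cE^t$.

\section{Proof of Theorem~\ref{thm:key}}
\label{app:key}

Suppose that Bob is classically simulable, and take a key protocol with $d$ key values and error $\ve$. Append a message in which Bob tells Alice his key, and let Eve simulate Bob in the extended protocol, withholding this last message. She then holds a guess that equals Alice's key, with Alice accepting, with probability at least $1-2\ve$. Security bounds this probability by $1/d+\ve$. This is impossible for $d\ge2$ and $\ve<1/6$, so $K^*=0$. The case of Alice is symmetric.

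Suppose now that Bob is not classically simulable. We construct classical checks for Alice. There is a classical protocol $\cP$, on some number of copies, for which Alice's honest final state $\omega$ lies outside the set $\cF$ of states that Eve can induce in Bob's place. The strategies for an interaction with finitely many finite-dimensional messages form a compact convex set, and the final state depends linearly on the strategy \cite{GW07}. Hence $\cF$ is compact and convex, and $\max_{\sigma\in\cF}F(\omega,\sigma)<1$. The argument leading to \eqref{eq:cert} gives $f<1$ and $Y>0$ with $\tr[Y^{-1}\omega]\le f$ and $\max_{\sigma\in\cF}\tr[Y\sigma]\le f$.

In place of \eqref{eq:mult} we use a theorem of Gutoski and Watrous \cite{GW07}. If $Q$ is the Choi operator of one outcome of a measuring strategy, then the largest probability with which an opponent can force this outcome is the least $p$ such that $Q\le pR$ for the Choi operator $R$ of some strategy. Apply this to the strategy that prepares the source, gives the systems $E$ to the opponent, plays Alice's part of $\cP$, and finally measures the effect $Y/\|Y\|$. Since $Q^{\ox k}\le p^kR^{\ox k}$, the expectation of $Y^{\ox k}$ after $k$ parallel runs is at most $f^k$ against any opponent. As in Appendix~\ref{app:test}, for every $\delta$ we obtain a test on $b$ parallel runs of $\cP$ that Bob passes with probability at least $1-\delta$, and $q$ instances of which Eve passes with probability at most $\delta^q$.

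Now use the parameters $\lambda,\ell,q,N,\delta$ and the sets $S(v)$ of Section~\ref{sec:protocol} for $m=2$. A block consists of the copies for $b$ runs of $\cP$, and no link is created. Alice and Bob compute fingerprints $v,v'$ of their inputs. Alice then plays $\cP$ on all blocks in parallel. Bob plays $\cP$ on the blocks in $S(v')$. For the other blocks he sends fixed messages and leaves his systems untouched. Alice accepts if fewer than $q$ of the blocks in $S(v)$ fail the test.

Completeness follows as in Section~\ref{sec:analysis}. For soundness, Lemma~\ref{lem:finger} lets us restrict to patterns with $v'\ne v$, at a cost of $2^{-\lambda}$. Fix such a pattern and a set $U$ of $q$ blocks in $S(v)\setminus S(v')$. On the event that this pattern occurs, the experiment coincides with one in which Bob never touches the blocks in $U$. In the latter experiment, everything except Alice's runs on $U$ is an opponent of the kind considered above. All blocks in $U$ thus pass with probability at most $\delta^q$. The union bound over patterns and sets $U$ gives a soundness error of at most $2^{-\lambda}+2^{-N}$.

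If neither party is classically simulable, we therefore have classical checks in both directions, with arbitrarily small error $\eta$ and a number of copies that is independent of $L$. Compile a sequence of authenticated key protocols with them. An operation on the transcript and $E^n$ maps an ideal key state to a state of the form required in Section~\ref{sec:key}, and it does not increase the trace norm. By Lemma~\ref{lem:compile}, the error grows by at most $2\eta$, while the asymptotic rate is unchanged. Hence $K^*\ge K$. The reverse inequality follows by considering a passive Eve.

\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

Say that Eve can \emph{forge the transpose} if some channel from $E$ to $B$ maps $\rho_{AE}$ to $\rho_{AB}^{T_B}$. This property is preserved by tensor products, and it implies that $\rho_{AB}$ has positive partial transpose. It also makes Bob classically simulable. Indeed, in a classical protocol each transcript $t$ corresponds to an effect $N_t$ on Bob's systems. The complex conjugate of his program has effects $N_t^T$, and $\tr_B[N_t^T\rho^{T_B}]=\tr_B[N_t\rho]$ for any number of copies.

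We construct two states for which Eve can forge the transpose. The first, $\beta$, is unextendible on both sides. The second, $\tilde\tau$, has positive key. The state $\beta\ox\tilde\tau$ then has all the stated properties by Theorem~\ref{thm:key}.

\emph{The state $\beta$.} Let $\sigma_a$, for $a\in\mathbb F_2^4$, be the Hermitian two-qubit Pauli operators, with $\sigma_a\sigma_b=(-1)^{[a,b]}\sigma_b\sigma_a$. Put $\ket{\Phi_a}=(\1\ox\sigma_a)\ket{\Phi^4}$ and
\begin{equation}
V_1=\{II,XX,YY,ZZ\},\quad V_2=\{II,XI,YI,ZI\},\quad V_3=\{II,IX,IY,IZ\}.
\end{equation}
With respect to the form $[\cdot,\cdot]$ we have $V_1^\perp=V_1$ and $V_2^\perp=V_3$. Let $S=(V_1\cup V_2)\setminus\{II\}$, $\Pi=\sum_{a\in S}\Phi_a$, and $\beta=\Pi/6$.

The partial inner product of $\ket{\Phi_a}_{AB}$ with $\ket{\Phi_b}_{AB'}$ is the map $\frac14\sigma_b\sigma_a=\frac14(-1)^{[a,b]}\sigma_a\sigma_b$ from $B$ to $B'$. Removing the block-diagonal unitaries formed by the $\sigma_a$, we find $\|\Pi_{AB}\Pi_{AB'}\|=\|H\|/4$, where
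\begin{equation}
H=\big((-1)^{[a,b]}\big)_{a,b\in S}=\begin{pmatrix}\Omega&2\1-\Omega\\2\1-\Omega&2\1-\Omega\end{pmatrix}
\end{equation}
and $\Omega$ is the $3\times3$ matrix of ones. On each eigenspace of $\Omega$, the resulting $2\times2$ matrix has eigenvalues $1\pm\sqrt5$. Thus $\|\Pi_{AB}\Pi_{AB'}\|=(1+\sqrt5)/4<1$. No state is supported on both projectors, so $\beta$ is not two-extendible on $B$. It is invariant under exchanging $A$ and $B$, so it is not two-extendible on $A$ either.

For a function $f$ on $\mathbb F_2^4$, define
\begin{equation}
\ket{\Psi_f}=\sum_af(a)\,(\sigma_a)_B(\sigma_a)_{B'}\ket{\Phi^4}_{AB}\ket{\Phi^4}_{B''B'} .
\end{equation}
Its marginal on $AB$ is $\sum_a|f(a)|^2\Phi_a$. The swap of $B$ and $B'$ equals $\frac14\sum_c\sigma_c\ox\sigma_c$. It therefore maps $\ket{\Psi_f}$ to $\ket{\Psi_{\hat f}}$, where $\hat f(b)=\frac14\sum_a(-1)^{[a,b]}f(a)$.

Take $f=(1_{V_1}-1_{V_2})/\sqrt6$, so that $\hat f=(1_{V_1}-1_{V_3})/\sqrt6$. Then $\ket{\Psi_f}$ purifies $\beta$, and Eve can produce its marginal $\beta'$ on $AB'$. This is the uniform mixture of the $\Phi_a$ with $a\in(V_1\cup V_3)\setminus\{II\}$. The Pauli channels with Choi states $\beta$ and $\beta'$ multiply $\sigma_c$ by
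\begin{equation}
\tfrac16\big(4\cdot1_{V_1}(c)+4\cdot1_{V_3}(c)-2\big)\quad\text{and}\quad\tfrac16\big(4\cdot1_{V_1}(c)+4\cdot1_{V_2}(c)-2\big),
\end{equation}
respectively. These numbers are opposite when $\sigma_c$ has weight one, and equal otherwise. Transposition followed by conjugation with $Y\ox Y$ has precisely this effect on the Pauli operators. Conjugating $B'$ with $Y\ox Y$ therefore turns $\beta'$ into $\beta^{T_B}$.

\emph{The state $\tilde\tau$.} Let $\tau$ be a state with positive partial transpose and $K(\tau)>0$ \cite{HHHO05}. Let $\tilde\tau$ result from erasing Bob's system with probability $1/2$. Bob can announce which copies were erased, so $K(\tilde\tau)\ge K(\tau)/2>0$. When the erasure occurs, Eve holds a purification of $A$. By Uhlmann's theorem she can then prepare any extension of $\tau_A$, in particular the state $\tau^{T_B}$. When it does not occur, she outputs the erasure symbol. The result is $\tilde\tau^{T_B}$, as required.

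\end{document}
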